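# The Price of Matching Exhaustive Verification: Sharp Thresholds for Random Compositional Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive process-level verification scores all $T$ steps of $M$ reasoning paths and keeps the $K$ paths with the highest averages. The GICA framework instead certifies the top $K$ paths of a linear surrogate, with a cost bound that has no explicit dependence on $M$. We show that no such bound can hold for the exhaustive shortlist itself, and we determine its asymptotic cost on random instances with independently drawn steps and fixed scores. Let $K=M^{\kappa+o(1)}$ and let the budget be $TM^{\gamma+o(1)}$ calls, with $\kappa<\gamma$. Let $v$ be the share of score variance that this budget leaves unexplained, which we compute explicitly. The threshold for exact recovery is

$$\arcsin\sqrt\gamma=\arcsin\sqrt\kappa+\arcsin\sqrt v,$$

and the recoverable fraction of the shortlist jumps from zero to one at $1-\gamma=(1-\kappa)(1-v)$. The lower bounds hold for every adaptive learner, and two batches of calls attain them. We cover Gaussian features with a learned linear surrogate, and arbitrary features with bounded scores when their joint law is known and $T\gg\log M$. For fixed $K$, a known or low-dimensional surrogate that explains a share $\rho<1$ of the variance gives cost $TM^{1-\rho+o(1)}$.

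## 1 Introduction

A reasoning-based verifier is expensive, and Best-of-$M$ selection calls it on every step of every candidate. The paper *GICA: The Gap-Index Compositional Arm Framework for Sample-Efficient Test-Time Scaling* [1] reduces this cost by treating a path as the average of its steps and fitting one linear model to all step scores. Its sample-complexity bound (Theorem 3.8 there) involves the dimension, the gaps and a correlation constant, but not $M$.

That guarantee concerns the ranking induced by the linear model, whereas the practical aim of [1] is to approach exhaustive verification. The two targets differ whenever the features miss part of the verifier's judgment. Appendix B.2.2 of [1] acknowledges this and argues that direct verifier calls mitigate it. We ask how many such calls are needed.

The answer is not evident, because a call has two uses. It reveals part of one path, and it improves the predictions for all other paths. A learner also sees every feature in advance, so it can choose informative steps, abandon paths and return to them later. A lower bound must account for all of these options at once.

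Our contributions are as follows. (i) For Gaussian instances patterned on the synthetic experiments of [1], we find sharp asymptotic thresholds for exact and almost full recovery of the exhaustive shortlist, against all adaptive learners (Theorem 3.4). (ii) We prove the same thresholds for long paths with independent bounded scores and any known feature–score law, linear or not. (iii) In the Gaussian model we compute the optimal cost in four regimes, with the exact exponent in one and the leading constant in three (Corollary 4.1). In fixed dimension and for $K=M^{o(1)}$, we also show that ranking by a linear surrogate alone misses the entire exhaustive shortlist, whatever the budget (Proposition 4.2).

## 2 Related Works

### 2.1 Linear Bandits and Top-K Selection

GICA builds on the gap-index methods of Xu et al. [2] and Réda et al. [3]. Maiti et al. [4] study the value of adaptivity in linear best-arm identification. These works assume an exact linear model. Du et al. [5] and Lattimore et al. [6] show that small, adversarially chosen model errors can make optimization very expensive, and Réda et al. [7] treat misspecified top-$K$ identification at fixed confidence. Our errors are independent and centered, and we seek exact thresholds as the number of paths grows.

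Bagaria et al. [8] and Sui and Tang [9] select the best candidates from partial evaluations, using bandit sampling and exact certificates respectively. We know of no earlier sharp threshold for this task with a shared, imperfect surrogate.

### 2.2 Screening with a Surrogate

The closest model is ordinal optimization under a Gaussian copula (Chin et al. [10]), which is related to the ranks of concomitants of order statistics [11]. There, candidates are screened once by a given noisy score. The exponents of that one-shot procedure follow from bivariate normal tails, and we do not claim that calculation as new. Jiang et al. [12] record the loss from selecting by a Gaussian surrogate alone. Our main contribution is the converse: adaptive step-level verification cannot beat screening, even when the same calls train the surrogate.

Manikantan and Bhattacharjee [13] prove that adaptive Gaussian designs retain the Marchenko–Pastur posterior variance when each round offers a fresh, subexponentially large pool. The function $w$ below is that classical limit. Our pool is visible from the start, so we combine the spectral concentration argument of Guionnet and Zeitouni [14] with a union bound over all query sets. The Hölder argument in Lemma A.3 is modeled on Gaussian hypercontractivity [15]. The terms *exact* and *almost full* recovery come from variable selection [16].

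## 3 Methods

### 3.1 Verification with Fixed Step Scores

There are $M$ paths $\pi_1,\dots,\pi_M$, each with its own $T$ steps. Step $s$ has a visible feature $x_s$ and a hidden score $y_s$. A call on $s$ returns $y_s$, so repeating it gives nothing new. Put

$$Z_p=T^{-1/2}\sum_{s\in\pi_p}y_s.$$

The **exhaustive shortlist** $P^\star$ consists of the $K$ paths with the largest $Z_p$, with ties broken by index. Write $Z_{(K)}$ for the $K$-th largest value. As in [1], a set of $K$ paths is **$\epsilon$-optimal** if each member's average score $Z_p/\sqrt T$ is at least $Z_{(K)}/\sqrt T-\epsilon$.

A **learner** knows the distribution of the instance and sees all features. It makes at most $n$ adaptive, possibly randomized calls, and outputs a set $\widehat P$ of $K$ paths. Our lower bounds also hold if calls carry additional fresh noise, because a learner could add that noise itself.

### 3.2 Problem Formulation: Random Compositional Arms

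All limits are as $M\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, over both the instance and the learner.

**Assumption 3.1** (Scaling). We have $T\to\infty$ and

$$\frac{\log K}{\log M}\to\kappa,\qquad \frac{\log(n/T)}{\log M}\to\gamma,\qquad \frac n{MT}\to f,$$

where $0\le\kappa<\gamma\le1$ and $0\le f<1$. In particular, $f>0$ forces $\gamma=1$.

In both models below, a fixed $\rho\in(0,1)$ is the share of score variance explained by the features. It is unrelated to the constant $\rho^\dagger$ of [1].

**Definition 3.2** (Gaussian model). The scores are $y_s=x_s^\top\theta+\xi_s$, where

$$x_s\sim N(0,I_d),\qquad \theta\sim N(0,\rho I_d/d),\qquad \xi_s\sim N(0,1-\rho)$$

are independent and $\theta$ is hidden. We assume $d\to\infty$ and $n/d\to\alpha\in[0,\infty]$. If $\alpha=\infty$, we also allow $\theta$ to be uniform on the sphere of radius $\sqrt\rho$, in which case $d$ may stay fixed.

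For $\alpha<\infty$, let $w$ be the unique root in $(1-\rho,1]$ of

$$w(1-w)=\alpha\rho\,(w-1+\rho).\tag{1}$$

For $\alpha=\infty$, let $w=1-\rho$. Set $V(u)=wu$.

**Definition 3.3** (Bounded model). The pairs $(x_s,y_s)$ are i.i.d. from a fixed, known law, with an arbitrary feature space. The score is bounded and normalized to mean zero and variance one, and $\rho=\operatorname{Var}(\mathbb E[y\mid x])$. We assume $T/\log M\to\infty$.

Let $H$ be the distribution function of $\operatorname{Var}(y\mid x)$, and set $V(u)=\int_0^uH^{-1}(t)\,dt$, so that $V(1)=1-\rho$. We assume $V(1-f)>0$.

In either model, the **unexplained variance** is

$$v=V(1-f)\in(0,1].$$

It measures the uncertainty left in a path once the surrogate has been used and a fraction $f$ of the path has been read.

### 3.3 A Two-Batch Learner

The following learner spends almost all its budget on a pilot batch. It uses the remainder to verify the most promising paths completely.

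**Algorithm 1** (Pilot, then verify).

1. Set $m=\lfloor n/(T\log M)\rfloor$ and $n_1=n-mT$.
2. **Pilot.** In the Gaussian model, read $n_1$ steps fixed in advance and spread as evenly as possible over the paths. In the bounded model, read the $\lfloor n_1/M\rfloor$ steps of each path with the largest $\operatorname{Var}(y_s\mid x_s)$. Let $Q$ be the set read.
3. **Impute.** Compute $\widehat\mu_p$ by replacing each unread score in $Z_p$ with a prediction. In the bounded model use $\mathbb E[y_s\mid x_s]$. In the Gaussian model use $x_s^\top\widehat\theta$, where $X_Q$ stacks the features read and
$$\widehat\theta=\Big(X_Q^\top X_Q+\tfrac{d(1-\rho)}\rho I_d\Big)^{-1}X_Q^\top y_Q.$$
4. **Verify.** Read all steps of the $m$ paths with the largest $\widehat\mu_p$. Output the best $K$ of them, with ties broken by index.

### 3.4 Sample Complexity Analysis

Write $\varphi(u)=\arcsin\sqrt u$.

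**Theorem 3.4** (Recovery thresholds). *Under Assumption 3.1, in either model, the following hold w.h.p.*

*(a) **Exact recovery.** If $\varphi(\gamma)>\varphi(\kappa)+\varphi(v)$, Algorithm 1 outputs $P^\star$. If $\varphi(\gamma)<\varphi(\kappa)+\varphi(v)$, every learner has $\widehat P\ne P^\star$.*

*(b) **Almost full recovery.** Let $\epsilon=c\sqrt{2\log M/T}$ with $c>0$ fixed. If $1-\gamma<(1-\kappa)(1-v)$, the output of Algorithm 1 is $\epsilon$-optimal and satisfies $|\widehat P\cap P^\star|=(1-o(1))K$. If $1-\gamma>(1-\kappa)(1-v)$, every learner has $|\widehat P\cap P^\star|=o(K)$, and its output is not $\epsilon$-optimal when $c$ is below the positive constant*

$$c_\star=\sqrt{1-\kappa}-\sqrt{(1-\gamma)(1-v)}-\sqrt{v(\gamma-\kappa)}.$$

*Proof sketch.* Appendix A contains the complete proof. Suppose $\gamma<1$. Whatever steps are read, at most $M^{\gamma+o(1)}$ paths can end with posterior variance noticeably below $v$. The learner must commit to each of these paths while its variance is still about $v$, which limits how often they turn out to be good. This gives the converse in (b).

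For (a), we show that about $M^\gamma$ other paths look almost as promising as those chosen. Their unread parts are nearly uncorrelated, so below the threshold one of them belongs to $P^\star$. Both upper bounds follow from a joint tail estimate for the prediction and its error. $\square$

The two thresholds have a common geometric form. Exact recovery requires $\varphi(\gamma)$ to exceed the sum of the other two angles. Almost full recovery requires only $\cos\varphi(\gamma)<\cos\varphi(\kappa)\cos\varphi(v)$. That is, $\varphi(\gamma)$ must exceed the hypotenuse of the spherical right triangle with those two legs. The thresholds coincide when $K=M^{o(1)}$.

## 4 Consequences

We draw three consequences, concerning the optimal cost, GICA's output rule and the value of sequential queries.

### 4.1 The Optimal Number of Verifier Calls

Fix $\delta\in(0,1)$. Let $n^\star$ be the smallest budget at which some learner outputs $P^\star$ with probability at least $1-\delta$. For $\kappa<\rho$, put

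$$\gamma_0=\Big(\sqrt{\kappa\rho}+\sqrt{(1-\kappa)(1-\rho)}\Big)^2.$$

**Corollary 4.1.** *In the Gaussian model with $T,d\to\infty$ and $\log K/\log M\to\kappa\in[0,1)$, the optimal budget is as follows.*

| Regime | $n^\star$ |
|---|---|
| $\kappa<\rho$ and $d\le TM^{g}$ for some $g<\gamma_0$ | $TM^{\gamma_0+o(1)}$ |
| $\kappa<\rho$ and $d=TM^{g+o(1)}$ with $\gamma_0<g<1$ | $\left(\dfrac{w_\star(1-w_\star)}{\rho(w_\star-1+\rho)}+o(1)\right)d$, where $w_\star=\sin^2(\varphi(g)-\varphi(\kappa))$ |
| $\kappa>\rho$ and $d=o(MT)$ | $\left(\dfrac{\kappa-\rho}{1-\rho}+o(1)\right)MT$ |
| $d/(MT)\to\infty$ | $(\kappa+o(1))MT$ |

*The first and third rows also hold for fixed $d$ with the spherical prior.*

For a small shortlist and low dimension, the cost is $TM^{1-\rho+o(1)}$. The quality of the features therefore sets the exponent of $M$, and any fixed unexplained share makes that exponent positive.

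Recovering the last few members of a large shortlist is much more expensive than recovering the rest. Take $\rho=1/2$, $K=M^{1/4}$ and low dimension. Almost full recovery needs exponent $5/8$, while exact recovery needs $(2+\sqrt3)/4\approx0.933$. Once $\kappa>\rho$, exact recovery saves only a constant factor over exhaustive verification.

### 4.2 Ranking by the Surrogate Alone

GICA outputs the $K$ paths whose mean features have the largest inner products with its parameter estimate. No choice of that estimate suffices.

**Proposition 4.2.** *Consider Gaussian features with fixed $d$, the spherical prior and $K=M^{o(1)}$. W.h.p., simultaneously for all nonzero $\vartheta\in\mathbb R^d$, the $K$ paths with the largest values of $\sum_{s\in\pi_p}x_s^\top\vartheta$ are all outside $P^\star$.*

This does not contradict Theorem 3.8 of [1], which assumes fresh noise and targets the surrogate ranking. It shows that matching the exhaustive shortlist requires a different output rule as well as a budget that grows with $M$.

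### 4.3 The Value of Sequential Queries

GICA chooses each call after seeing the previous answer, and our converse allows the same freedom. Algorithm 1 uses two parallel batches. In both models, further rounds of adaptivity therefore move neither threshold, and they improve none of the leading terms in Corollary 4.1.

## 5 Conclusion

For random compositional arms, the cost of matching exhaustive verification is governed by one inequality relating the budget, the shortlist size and the unexplained variance. Sharing information across steps can save a polynomial factor, but an imperfect surrogate cannot remove the dependence on $M$.

The results are asymptotic and leave the equality cases open. They assume independently drawn steps and equal path lengths. They concern agreement between shortlists, which is different from final-answer accuracy. Shared prefixes and errors that propagate along a path are natural next cases.

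# A Theoretical Analysis

Section A.2 establishes the properties shared by the two models. The proof of Theorem 3.4 in Section A.3 uses only those properties.

## A.1 Notation and Preliminaries

Put $b=\sqrt{2\log M}$, $a=\sqrt{1-\kappa}$ and $\omega=\sqrt{1-\gamma}$, so that $\omega<a$. Let $N(z)=\#\{p:Z_p\ge zb\}$. For $u\in(0,1]$, define

$$\psi_u(z)=\gamma-\frac{(z-\omega\sqrt{1-u})^2}{u}=1-z^2-\frac{(\omega-z\sqrt{1-u})^2}{u}.\tag{2}$$

The two expressions agree on expanding the squares. We use the following standard facts.

(i) **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.

(ii) **Mirsky's inequality.** The vector of ordered singular values is 1-Lipschitz from the Frobenius norm to the Euclidean norm.

(iii) **Marchenko–Pastur law.** Let $X$ be an $n\times d$ standard Gaussian matrix with $d\to\infty$ and $n/d\to\alpha<\infty$. For $\lambda>0$, the mean of $d^{-1}\operatorname{tr}(\lambda I+X^\top X/d)^{-1}$ tends to the positive root $s$ of $1/s=\lambda+\alpha/(1+s)$.

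(iv) **Bernstein's inequality.** Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $0\preceq\Sigma\preceq I/d$. Each of $|g^\top\Sigma g-\operatorname{tr}\Sigma|$ and $|g^\top\Sigma g'|$ exceeds $\eta$ with probability at most $2e^{-c_\eta d}$, where $c_\eta>0$.

(v) **Slepian's inequality.** If $J\to\infty$ jointly Gaussian standard variables have pairwise correlations at most $\tau\in[0,1)$, their maximum is at least $(\sqrt{1-\tau}-o(1))\sqrt{2\log J}$ w.h.p., uniformly over such families.

(vi) **Kolmogorov's exponential bounds** [17, Theorem 5.2.2]. Let $S$ have variance $s^2$ and be a sum of independent centered variables bounded by $\Lambda$. Then $\mathbb P(S>ts)=e^{-(1+o(1))t^2/2}$, uniformly as $t\to\infty$ and $t\Lambda/s\to0$.

(vii) **Dvoretzky–Kiefer–Wolfowitz inequality.** The empirical distribution function of $T$ i.i.d. variables has uniform error above $\eta$ with probability at most $2e^{-2T\eta^2}$.

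**Conventions for the Gaussian model.** If $\alpha=\infty$, we reveal $\theta$ to the learner for the purpose of the analysis. This can only help it, and Algorithm 1 does not use the extra information. We then condition on the event $\|\theta\|^2=\rho+o(1)$.

If $\alpha<\infty$, then $n=O(d)$, and hence $d\ge M^{\gamma/2}$ eventually. We condition on the event that $\|T^{-1/2}\sum_{s\in\pi_p}x_s\|^2=(1+o(1))d$ for all $p$.

With suitable deterministic error terms, both events have probability $1-o(1)$. Both are known to the learner at the start. The conditioning therefore changes neither posteriors nor statements that hold w.h.p.

**Posterior notation.** Let $\mathcal F$ be a learner's information when it halts, including its random seed. Let $Q$ be the set of steps read, and let $f_p=|Q\cap\pi_p|/T$. Write

$$\mu_p=\mathbb E[Z_p\mid\mathcal F],\qquad R_p=Z_p-\mu_p,\qquad c_p=\operatorname{Var}(Z_p\mid\mathcal F).$$

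Each query is a function of earlier observations and the seed. The posterior is therefore the same as if the realized set $Q$ had been fixed beforehand.

In the bounded model, and in the Gaussian model with $\theta$ revealed, the unread scores remain independent given $\mathcal F$. The respective variances are

$$c_p=\frac1T\sum_{s\in\pi_p\setminus Q}\operatorname{Var}(y_s\mid x_s)\qquad\text{and}\qquad c_p=(1-f_p)(1-\rho).$$

In the Gaussian model with $\alpha<\infty$, put

$$u_p=T^{-1/2}\sum_{s\in\pi_p\setminus Q}x_s,\qquad \Sigma_Q=\Big(\frac d\rho I+\frac{X_Q^\top X_Q}{1-\rho}\Big)^{-1}.$$

The residuals are then conditionally Gaussian, with

$$\operatorname{Cov}(R_p,R_{p'}\mid\mathcal F)=u_p^\top\Sigma_Qu_{p'}+(1-f_p)(1-\rho)\mathbf 1\{p=p'\}.\tag{3}$$

In every case $c_p=c_p(Q)$ is determined by the features and $Q$, and it is nonincreasing in $Q$.

## A.2 Posterior Estimates

The first lemma gives Gaussian exponential moments at the scale of the best paths, even after adaptive queries.

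**Lemma A.1** (Moments and level sets). *Uniformly over paths, learners and bounded real $\ell,k$,*

$$\mathbb E\,e^{\ell bZ_p}=M^{\ell^2+o(1)},\qquad \mathbb E[e^{kbR_p}\mid\mathcal F]=M^{k^2c_p+o(1)},\tag{4}$$

*with deterministic error bounds. Consequently, for every $\eta\ge0$,*

$$\mathbb E\big[e^{b(\ell\mu_p+kR_p)}\mathbf 1\{|c_p-v|\le\eta\}\big]\le M^{(1-v)\ell^2+vk^2+\eta|k^2-\ell^2|+o(1)}.\tag{5}$$

*Moreover, w.h.p. $N(z)=M^{1-z^2+o(1)}$ for each fixed $z\in(0,1)$, and $Z_{(K)}=(a+o(1))b$.*

*Proof.* In the Gaussian model, $Z_p$ is centered Gaussian with variance $1+o(1)$, given $\theta$ if $\alpha=\infty$ and given the features otherwise. The second identity in (4) is exact.

In the bounded model, expand the log-moment generating function of each summand to second order. The total remainder is $O(b^3/\sqrt T)=o(\log M)$, both unconditionally and given $\mathcal F$. This proves (4).

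By (4),

$$\mathbb E[e^{b(\ell\mu_p+kR_p)}\mid\mathcal F]=\mathbb E[e^{\ell bZ_p}\mid\mathcal F]\;M^{(k^2-\ell^2)c_p+o(1)}.$$

Multiplying by the indicator and taking expectations gives (5).

Finally, the $Z_p$ are i.i.d., conditionally on $\theta$ in the Gaussian model and before the conditioning of Section A.1. Their upper tail at $zb$ is $M^{-z^2+o(1)}$, by the normal tail or (vi). Binomial concentration gives the claim for $z<1$, and a union bound gives $N(z)=0$ for $z>1$. The claim about $Z_{(K)}$ follows. $\square$

The next lemma limits what any choice of $n$ steps can reveal. It holds for all choices simultaneously, so it covers learners that inspect the entire feature pool.

**Lemma A.2** (Remaining uncertainty). *Fix $\eta\in(0,v/2)$. There is an event $\Omega$, determined by the features and of probability $1-o(1)$, on which $c_p(\varnothing)\ge v-\eta$ for all $p$. On $\Omega$, every set $Q$ of $n$ steps has an associated set $E_Q$ of $O(\log M)$ paths, and the following hold.*

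*(a) A fraction of the paths bounded away from zero have $c_p\ge v-\eta$.*

*(b) If $f=0$, at most $M^{\gamma+o(1)}$ paths have $c_p<v-\eta$, and every $p\notin E_Q$ has $c_p\le v+\eta$.*

*(c) Fix $\beta>0$. Let $B$ be an $\mathcal F$-measurable set of paths outside $E_Q$, each with $c_p\ge v-\eta$. Whenever $|B|\ge M^\beta$, with conditional probability $1-o(1)$,*

$$\max_{p\in B}R_p\ge\big(\sqrt{\beta(v-2\eta)}-\eta\big)b.$$

*In addition, after the pilot of Algorithm 1, w.h.p.*

$$\max_p|c_p-v|=o(1),\qquad \max_p|\widehat\mu_p-\mu_p|=o(b).\tag{6}$$

*Proof.* We first construct $\Omega$ and $E_Q$ so that all distinct $p,p'\notin E_Q$ satisfy

$$V(1-f_p)-\tfrac\eta2\le c_p\le V(1)+\tfrac\eta2,\qquad |\operatorname{Cov}(R_p,R_{p'}\mid\mathcal F)|\le\eta.\tag{7}$$

**Step 1: independent residuals.** For the Gaussian model with $\alpha=\infty$, (7) is immediate with $E_Q=\varnothing$.

In the bounded model, apply (vii) to the conditional variances within each path. Since $T/\log M\to\infty$, w.h.p. all $M$ empirical distribution functions are within $o(1)$ of $H$. Their supports are bounded, so their quantile functions are within $o(1)$ of $H^{-1}$ in $L^1$. Thus the $j$ smallest conditional variances of a path sum to $T(V(j/T)+o(1))$, uniformly in the path and in $j$. This gives (7) with $E_Q=\varnothing$.

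**Step 2: the Gaussian model with $\alpha<\infty$.** Since $n\ge T$ eventually, the number of sets $Q$ is at most

$$\binom{MT}{n}\le(eM)^n=e^{O(d\log M)}.$$

Fix one of them, and use the unconditioned law of the features. Fact (iii), with $\lambda=(1-\rho)/\rho$, gives $\mathbb E\operatorname{tr}\Sigma_Q\to(1-\rho)s$. The equation for $s$ is equivalent to (1) under $w=(1-\rho)(1+s)$, so this limit is $w-1+\rho$.

If $s_1,\dots,s_d$ are the singular values of $X_Q$, padded with zeros, then

$$\operatorname{tr}\Sigma_Q=\frac1d\sum_{i=1}^dh(s_i/\sqrt d),\qquad h(t)=\Big(\frac1\rho+\frac{t^2}{1-\rho}\Big)^{-1}.$$

The function $h$ is Lipschitz. By (ii) and Cauchy–Schwarz, the trace is $O(1/d)$-Lipschitz in $X_Q$. By (i), any fixed deviation has probability at most $2e^{-c'd^2}$ for some $c'>0$. Since $\log M=o(d)$, a union bound shows that w.h.p.

$$|\operatorname{tr}\Sigma_Q-(w-1+\rho)|\le\eta/4\quad\text{for all }Q.$$

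Call a singleton $\{p\}$ *bad* if $|u_p^\top\Sigma_Qu_p-(1-f_p)\operatorname{tr}\Sigma_Q|>\eta/4$. Call a pair $\{p,p'\}$ *bad* if $|u_p^\top\Sigma_Qu_{p'}|>\eta$.

For fixed $Q$ and given $X_Q$, the vectors $u_p\sim N(0,(1-f_p)I)$ are independent, and $\Sigma_Q\preceq I/d$. By (iv), each singleton or pair is bad with probability at most $2e^{-c''d}$ for some $c''>0$. These events are conditionally independent for disjoint sets. Hence the probability that some $Q$ has $j$ disjoint bad sets is at most

$$e^{O(d\log M)}\big(2M^2e^{-c''d}\big)^j.$$

This tends to zero for $j=\lceil C\log M\rceil$ with $C$ large. Let $E_Q$ be the union of a maximal disjoint family of bad sets. It has $O(\log M)$ members, and no bad set lies wholly outside it. Equation (3) now gives (7).

In all cases, w.h.p. $c_p(\varnothing)\ge V(1)-o(1)\ge v-\eta$ for every $p$. We include this event in $\Omega$.

**Step 3: parts (a) and (b).** Choose $\eta'>0$ with $V(1-f-\eta')\ge v-\eta/2$. By (7), a path with $c_p<v-\eta$ either lies in $E_Q$ or has $f_p>f+\eta'$. Since $\sum_pf_p=n/T$, the number of such paths is at most

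$$O(\log M)+\frac{n}{T(f+\eta')}.$$

This is $(f/(f+\eta')+o(1))M$, which proves (a). It is also at most $M^{\gamma+o(1)}$. When $f=0$ we have $V(1)=v$, and (b) follows.

**Step 4: part (c).** In the Gaussian model, the variables $R_p/\sqrt{c_p}$ for $p\in B$ have conditional correlations at most $\eta/(v-\eta)$. Apply (v) and use $c_p\ge v-\eta$.

In the bounded model the residuals are conditionally independent. For fixed $t>0$, fact (vi) gives $\mathbb P(R_p>tb\mid\mathcal F)\ge M^{-t^2/(v-\eta)-o(1)}$. Taking $t^2=\beta(v-2\eta)$ proves (c).

**Step 5: the pilot.** Here $f_p\to f$ uniformly, because $T\to\infty$. In the bounded model, the unread steps have the smallest conditional variances, so Step 1 gives $c_p\to v$ uniformly. For $\alpha<\infty$, the pilot set is fixed, and Step 2 applies to it with any fixed tolerance. A union bound over the $M$ paths shows that w.h.p. no singleton is bad, so again $c_p\to v$ uniformly. In both cases $\widehat\mu_p=\mu_p$.

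For $\alpha=\infty$, the claim about $c_p$ is immediate. Since $n_1/d\to\infty$, w.h.p. $X_Q^\top X_Q\succeq n_1I/2$. With $\lambda=d(1-\rho)/\rho$,

$$\widehat\theta-\theta=(X_Q^\top X_Q+\lambda I)^{-1}(X_Q^\top\xi_Q-\lambda\theta),$$

which has norm $O_{\mathbb P}(\sqrt{d/n_1})$. The unread features are independent of this vector. Hence, given the vector, each $\widehat\mu_p-\mu_p$ is centered Gaussian with variance at most $\|\widehat\theta-\theta\|^2$. A union bound completes (6). $\square$

We now show that the paths a learner concentrates on cannot contain many high scores. The reason is that the learner must choose each such path before its variance has fallen.

**Lemma A.3** (Focused paths). *Let $\gamma<1$, $\eta\in(0,v/2)$, $u=v-\eta$ and $r=1-u$. For a learner that reads $n$ steps, set*

$$A=\widehat P\cup\{p:c_p<u\}.$$

*For every fixed $z$ with $\omega\sqrt r<z<\omega/\sqrt r$, w.h.p.*

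$$\#\{p\in A:Z_p\ge zb\}\le M^{\psi_u(z)+o(1)}.$$

*Proof.* Let $A_p=\Omega\cap\{p\in A\}$. Since $\gamma<1$, we have $f=0$. Lemma A.2(b) and $\kappa<\gamma$ then give

$$\sum_p\mathbb P(A_p)\le M^{\gamma+o(1)}.\tag{8}$$

Fix $p$. Modify the learner so that it halts just before any call that would make $c_p<u$. This is a valid learner, because the new variance is known before the answer is seen. Let $\mathcal F'$ and $c_p'$ be its final information and variance.

On $\Omega$ we have $c_p'\ge u$. Moreover, $A_p\in\mathcal F'$. Indeed, if the modified learner halts early, then $p\in A$ by monotonicity of $c_p$. Otherwise it completes the original run and knows $A$.

For $\ell>0$ and $q>1$, put $W=\mathbb E[e^{\ell bZ_p}\mid\mathcal F']$. By (4),

$$W^q=\mathbb E[e^{q\ell bZ_p}\mid\mathcal F']\;M^{-q(q-1)\ell^2c_p'+o(1)}.$$

Taking expectations on $\Omega$ gives $\|W\mathbf 1_\Omega\|_q\le M^{\ell^2(u+qr)+o(1)}$. Markov's and Hölder's inequalities yield

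$$\mathbb P(A_p,\ Z_p\ge zb)\le M^{-2\ell z}\,\mathbb E[W\mathbf 1_{A_p}]\le M^{-2\ell z+\ell^2(u+qr)+o(1)}\,\mathbb P(A_p)^{1-1/q}.$$

By concavity and (8), $\sum_p\mathbb P(A_p)^{1-1/q}\le M^{\gamma+\omega^2/q+o(1)}$. The expected count on $\Omega$ therefore has exponent at most

$$\gamma+\omega^2/q+\ell^2(u+qr)-2\ell z+o(1).$$

Choose $\ell=(z-\omega\sqrt r)/u$ and $q=\omega/(\ell\sqrt r)$. The two conditions on $z$ say exactly that $\ell>0$ and $q>1$. The exponent becomes $\psi_u(z)+o(1)$, and Markov's inequality finishes the proof. $\square$

## A.3 Proof of Theorem 3.4

Throughout, put $t=\omega\sqrt{1-v}$. Then $t<a$, and

$$t+\sqrt{v\gamma}=\cos\big(\varphi(\gamma)-\varphi(v)\big).\tag{9}$$

### A.3.1 Achievability

Suppose $1-\gamma<(1-\kappa)(1-v)$. Then $v<1$ and $t<(1-v)a$. Take $\mathcal F$ to be the information after the pilot. By (6), we may use (5) with $\eta=o(1)$.

Fix $h>0$. Applying (5) with $k=0$ and $\ell=(t+h)/(1-v)$ gives, w.h.p.,

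$$\#\{p:\mu_p\ge(t+h)b\}\le M^{1-(t+h)^2/(1-v)+o(1)}<m.$$

The last inequality holds because $m=M^{\gamma+o(1)}$ and $\gamma=1-t^2/(1-v)$. By (6), every path with $\mu_p\ge(t+2h)b$ is therefore verified in the second batch.

Fix $z<a$ with $t<(1-v)z$. Set $\ell=t/(1-v)$ and $k=(z-t)/v$, so that $k>\ell\ge0$. An unverified path with $Z_p\ge zb$ satisfies

$$\ell\mu_p+kR_p=kZ_p-(k-\ell)\mu_p\ge\big(\ell t+k(z-t)-2hk\big)b.$$

By (5) and Markov's inequality, w.h.p.

$$\#\{p\text{ unverified}:Z_p\ge zb\}\le M^{\psi_v(z)+4hk+o(1)}.\tag{10}$$

The second expression in (2) shows that $\psi_v(a)<\kappa$. For $z$ close to $a$ and $h$ small, the count in (10) is thus $o(K)$. Every member of $P^\star$ has $Z_p\ge zb$ w.h.p., and every verified member is output. This proves almost full recovery.

Also, $N(z)/K\to\infty$, so at least $K$ verified paths have $Z_p\ge zb$. Choosing $z>a-c$ proves $\epsilon$-optimality.

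Now suppose $\varphi(\gamma)>\varphi(\kappa)+\varphi(v)$. Then

$$\omega<\cos\big(\varphi(\kappa)+\varphi(v)\big)\le a\sqrt{1-v},$$

so (10) applies. By (9), $a>t+\sqrt{v\gamma}$, which gives $\psi_v(a)<0$. For $z$ close to $a$ and $h$ small, the count in (10) is zero. Hence $\widehat P=P^\star$.

### A.3.2 Impossibility of Almost Full Recovery

For both converses we may assume that exactly $n$ distinct steps are read, since a learner can make extra calls after fixing its output.

Suppose $1-\gamma>(1-\kappa)(1-v)$. Then $\gamma<1$ and $a\sqrt{1-v}<\omega$. The second expression in (2) gives $\psi_v(a)<\kappa$. The first then gives $a-t>\sqrt{v(\gamma-\kappa)}$, so $c_\star>0$.

Fix any $z\in(a-c_\star,a)$. It satisfies

$$z>t,\qquad z\sqrt{1-v}<\omega,\qquad \psi_v(z)<\kappa.$$

For small $\eta$, Lemma A.3 therefore applies with $\psi_{v-\eta}(z)<\kappa$. W.h.p. only $o(K)$ output paths have $Z_p\ge zb$. Since $Z_{(K)}=(a+o(1))b$, it follows that $|\widehat P\cap P^\star|=o(K)$. If $c<c_\star$, choosing $z<a-c$ also shows that the output is not $\epsilon$-optimal.

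### A.3.3 Impossibility of Exact Recovery

Suppose $\varphi(\gamma)<\varphi(\kappa)+\varphi(v)$. There are three cases.

**Case 1: $\gamma<v$.** Then $1-\gamma>(1-\kappa)(1-v)$, and Section A.3.2 applies.

**Case 2: $\gamma=1$.** The hypothesis says $\sqrt v>a$. Let $B$ consist of the paths outside $\widehat P\cup E_Q$ with $c_p\ge v-\eta$ and $\mu_p\ge-\eta b$.

Jensen's inequality and (4) give $\mathbb E e^{-\eta b\mu_p}\le M^{\eta^2+o(1)}$. Hence w.h.p. at most $M^{1-\eta^2+o(1)}$ paths have $\mu_p<-\eta b$. Since $K=o(M)$, Lemma A.2(a) gives $|B|\ge M^{1-\eta}$ w.h.p. By Lemma A.2(c), some $p\in B$ has

$$Z_p\ge\big(\sqrt{(1-\eta)(v-2\eta)}-2\eta\big)b.$$

For small $\eta$ this exceeds $Z_{(K)}$, so a member of $P^\star$ is missed.

**Case 3: $v\le\gamma<1$.** Now $0\le\varphi(\gamma)-\varphi(v)<\varphi(\kappa)$, so (9) gives $t+\sqrt{v\gamma}>a$. Define

$$J(z)=(1-v)z+\sqrt{v\big(1-(1-v)z^2\big)},\qquad z_0=\frac{\omega}{\sqrt{1-v}}\le1.$$

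Since $J(z_0)=t+\sqrt{v\gamma}$, we can fix $z\in(t,z_0)$ with $J(z)>a$. Take $\eta$ small enough that Lemma A.3 applies at $z$, that $z+\eta<1$ and that $4\eta<vz$. Consider the $\mathcal F$-measurable set

$$B=\big\{p\notin A\cup E_Q:\ |\mu_p-(1-v)zb|\le4\eta b\big\}.$$

*Step 1: almost every path above level $zb$ lies in $B$.* There are $M^{1-z^2+o(1)}$ paths above this level. Those in $A$ are negligible by Lemma A.3, since $\psi_{v-\eta}(z)<1-z^2$. Those in $E_Q$ or above $(z+\eta)b$ are also negligible. The remaining paths have $|c_p-v|\le\eta$ by Lemma A.2(b).

Put $h=3\eta$, and apply (5) with $\ell=z\pm hv$ and $k=z\mp h(1-v)$. For these choices,

$$\ell\mu_p+kR_p=zZ_p\pm h\big(\mu_p-(1-v)Z_p\big),$$

$$(1-v)\ell^2+vk^2\le z^2+h^2/4,\qquad \eta|k^2-\ell^2|\le3\eta h=h^2.$$

Consider the paths with $Z_p\ge zb$, $|c_p-v|\le\eta$ and $|\mu_p-(1-v)Z_p|\ge hb$. By Markov's inequality, their expected number is at most

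$$2M^{1-2(z^2+h^2)+z^2+5h^2/4+o(1)}=M^{1-z^2-3h^2/4+o(1)}.$$

These paths are negligible too. Every other remaining path lies in $B$.

*Step 2: $B$ is large.* For $p\in B$, reaching $zb$ requires $R_p\ge(vz-4\eta)b$. By (4),

$$\mathbb P(Z_p\ge zb\mid\mathcal F)\le M^{-(vz-4\eta)^2/(v+\eta)+o(1)}.$$

By the conditional Markov inequality, w.h.p. the number of paths in $B$ above $zb$ is at most $|B|\log M$ times this bound. Step 1 shows that this number is $M^{1-z^2+o(1)}$. Hence w.h.p.

$$|B|\ge M^\beta,\qquad \beta=1-z^2+\frac{(vz-4\eta)^2}{v+\eta}-\eta.$$

*Step 3: $B$ contains a member of $P^\star$.* By Lemma A.2(c), w.h.p. some $p\in B$ has

$$Z_p\ge\Big((1-v)z+\sqrt{\beta(v-2\eta)}-5\eta\Big)b.$$

As $\eta\to0$, the coefficient tends to $J(z)>a$. For sufficiently small fixed $\eta$, this path lies in $P^\star$. It is not output, because $B$ is disjoint from $A$. This completes the proof of Theorem 3.4. $\square$

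## A.4 Proofs of the Consequences

*Proof of Corollary 4.1.* The optimal success probability is nondecreasing in the budget. It suffices to apply Theorem 3.4(a) just above and just below each claimed value.

In the first row, take $n\sim TM^\gamma$ with $\gamma$ close to $\gamma_0$. Then $\alpha=\infty$, $f=0$ and $v=1-\rho$. The threshold is $\gamma_0$, because $\varphi(\gamma_0)=\varphi(\kappa)+\varphi(1-\rho)$.

In the second row, take $n\sim\alpha d$ with $0<\alpha<\infty$. Then $\gamma=g$, $f=0$ and $v=w$. The threshold is $w=w_\star$. Since $w$ decreases strictly with $\alpha$, equation (1) gives the stated constant.

In the last two rows, take $n\sim fMT$ with $0<f<1$. Then $\gamma=1$, and the threshold is $v=1-\kappa$. We have $v=(1-f)(1-\rho)$ in the third row and $v=1-f$ in the fourth. Solving for $f$ gives both claims. When $\kappa=0$ in the fourth row, only the upper bound is needed. $\square$

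*Proof of Proposition 4.2.* Write $Z_p=g_p^\top\theta+\zeta_p$, where the $g_p=T^{-1/2}\sum_{s\in\pi_p}x_s$ are i.i.d. $N(0,I_d)$ and the $\zeta_p\sim N(0,1-\rho)$ are independent of them. Fix a small $\eta>0$ and a finite $\eta$-net of the unit sphere.

W.h.p., $\max_p\|g_p\|\le(1+\eta)b$, and every direction $e$ in the net has at least $K$ paths with $e^\top g_p\ge(1-\eta)b$. In every unit direction, the $K$-th largest projection is then at least $(1-3\eta)b$. Every surrogate shortlist is therefore contained in

$$S=\{p:\|g_p\|\ge(1-3\eta)b\}.$$

Since $d$ is fixed, $\mathbb E|S|=M^{1-(1-3\eta)^2+o(1)}$, so $|S|\le M^{6\eta}$ w.h.p. The set $S$ is independent of the $\zeta_p$. A union bound gives, w.h.p.,

$$\max_{p\in S}Z_p\le\big((1+\eta)\sqrt\rho+\sqrt{6\eta}\big)b.$$

For small $\eta$, this is below $Z_{(K)}=(1+o(1))b$. $\square$
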